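# Contraction of Random Gossip at the Connectivity Time, under Expansion and Cut Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract—** Matei and Baras bound the error of the multi-agent subgradient method through the expected norm of the consensus transition matrix over a window of random topologies. As a surrogate for this norm, they propose the probability that the union of the topologies is connected. We ask how much contraction connectivity actually provides, for pairwise gossip among $N\to\infty$ agents. We assume that a positive fraction of the agents share the smallest activation probability $\kappa$, which is of order $1/N$; that the spectral gap is of order $\kappa$; and that every cut with at least two agents on each side is crossed with probability at least $(1+\delta)\kappa$, for a fixed $\delta>0$. Then, at the exact step at which the union becomes connected, the norm falls from $1$ to $1/\sqrt2+o(1)$ in probability. No schedule does asymptotically better at its own connection step. The norm then descends through plateaus at $1/2,1/4,1/8,\dots$, which we locate to within $O(N)$ steps. If the agents are also equally active, the distribution asymptotically minimizes two of the three design objectives of Matei and Baras among all gossip distributions.

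## I. INTRODUCTION

In the analysis of the consensus-based subgradient method in [1], the random topology enters through the first two moments $\eta_m$ and $\rho_m$ of the norm of the transition matrix over $m$ steps. The error bounds grow with $m/(1-\eta_m)$ and $m/(1-\rho_m)$. Since these moments are hard to compute, [1] also uses the estimate

$$\eta_m\le\lambda_m\mathbf p_m+1-\mathbf p_m. \tag{1}$$

Here $\mathbf p_m$ is the probability that the union of $m$ graphs is connected, and $\lambda_m$ is the worst norm among sequences with connected union. The estimate suggests tuning the protocol to maximize $\mathbf p_m$. However, for gossip on the complete graph $\lambda_m=1-O(1/N)$, so (1) certifies almost no contraction.

This raises a question: *what is the norm at the moment when the union first becomes connected?* Under the expansion and cut conditions of Assumption 2.1, we show that it tends to $1/\sqrt2$. The limit is the same on the complete graph, on the star, and on cubic expanders of large girth. We also show that the norm later equals $2^{-j}+o(1)$ when $\kappa m$ lies well between $\log N+(j-1)\log\log N$ and $\log N+j\log\log N$. Thus $\lambda_m$ may be replaced by $1/\sqrt2$ in (1), up to an additive $o(1)$. For equally active agents, we obtain $\min_m m/(1-\eta_m)\sim\frac12N\log N$, which is optimal among gossip distributions.

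The standard estimate for this norm is $\rho_m\le(N-1)(1-\gamma)^m$, where $\gamma$ is the spectral gap. It follows from the mean-square analysis of Boyd et al. [2]; see [3] for general random matrix products. It becomes nontrivial only after about $\gamma^{-1}\log N$ steps. That is twice the true contraction time on the complete graph, and more than 34 times the true time on cubic expanders of large girth. Bajović et al. [4] relate the norm to minimum cuts, for fixed $N$ and $m\to\infty$. The cutoff theorems for repeated averaging [5]–[7] concern an initial vector fixed before the links are drawn, whereas the operator norm allows the vector to depend on the links.

In the random graph process, the minimum-degree thresholds and the hitting time of connectivity are classical [8], [9]. The spectral gap of the graph [10] and global synchronization of the Kuramoto model [11] are known at that hitting time. These results concern the static union graph, while in our problem the links act one at a time and in order. We know of no earlier hitting-time theorem for the product. Our proofs borrow the trace-exponential method [12], [13], the separation of large and small entries [14], and the view of a column as a fragmenting mass [5].

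*Notations:* We write $\|\cdot\|$ for the Euclidean and operator norms, $e_u$ for coordinate vectors, $J=\frac1N\mathbb 1\mathbb 1'$, and $\ell=\log N$. For matrices, $\le$ is the entrywise order and $\preceq$ is the semidefinite order. We often use that $0\le X\le Y$ implies $\|X\|\le\|Y\|$. "With high probability" (whp) means with probability tending to one as $N\to\infty$. Constants $C$ may depend on parameters declared fixed, but not on $N$.

*Paper structure:* Section II gives the model. Section III reduces the norm to the row and column of a single agent. Section IV proves the main results and discusses the assumptions.

## II. PROBLEM FORMULATION

### A. Communication model

At each step one link $e=\{u,v\}$ is drawn with probability $p_e$, independently of the past, and its two agents average their values. We call this an *exchange*. Its matrix is

$$A(k)=I-Q_e,\qquad Q_e=\tfrac12(e_u-e_v)(e_u-e_v)'.$$

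The matrix $A(k)$ is a doubly stochastic orthogonal projection. It reduces $\|x\|^2$ by $(x_u-x_v)^2/2$.

For a set $S$ of agents, let $d(S)$ be the probability that the link has exactly one endpoint in $S$. Put $d(u)=d(\{u\})$ and $\kappa=\min_ud(u)$. Since $\sum_ud(u)=2$, we have $\kappa\le2/N$. Let $\gamma$ be the second smallest eigenvalue of $\sum_ep_eQ_e$.

*Assumption 2.1:* There is a fixed $\delta\in(0,1]$ such that, for all large $N$:

1. (Activity) $\kappa\ge\delta/N$, and $d(u)=\kappa$ for at least $\delta N$ agents.
2. (Cuts) $d(S)\ge(1+\delta)\kappa$ whenever $2\le|S|\le N/2$.
3. (Expansion) $\gamma\ge\delta\kappa$.

*Remark 2.1:* The assumption holds for uniformly chosen links on the complete graph and on the star. It also holds on regular expanders of degree at least three whose degree or girth tends to infinity. Indeed, $d(S)\ge\gamma|S|$ for $|S|\le N/2$, so only sets of bounded size need checking. Such a set has $d(S)=(|S|-o(1))\kappa$ when the degree diverges. When the girth diverges it induces a forest, so $d(S)\ge4\kappa/3$ if $|S|\ge2$.

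### B. Performance parameters

Following [1], define

$$\Phi_m=A(m-1)\cdots A(0)-J,\qquad \eta_m=E\|\Phi_m\|,\qquad \rho_m=E\|\Phi_m\|^2 .$$

The norm $\|\Phi_m\|$ is at most one and is nonincreasing in $m$. Let $T$ be the first $m$ for which the first $m$ links form a connected graph on all the agents. Then $\mathbf p_m=\Pr(T\le m)$.

The design problem of [1] is to choose $m$ and $(p_e)$ so that $m/(1-\eta_m)$, $m/(1-\rho_m)$ and $\eta_m^{1/m}$ are small. We treat the first two objectives.

## III. PRELIMINARY RESULTS

We begin with a fact about arbitrary sequences of links.

*Lemma 3.1:* If $m<T$, then $\|\Phi_m\|=1$. If the $T$-th link joins components of sizes $k$ and $N-k$, then

$$\|\Phi_T\|^2\ge1-\frac{N}{2k(N-k)}\ge\frac12-\frac1{2(N-1)}. \tag{2}$$

*Proof:* Let $S$ be a component just before the $T$-th exchange, with $|S|=k$. The vector $x=\mathbb 1_S-(k/N)\mathbb 1$ is orthogonal to $\mathbb 1$ and is fixed by all earlier exchanges. Its squared norm is $k(N-k)/N$, and the $T$-th exchange reduces this by $1/2$. ∎

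Assumption 2.1 is in force for the rest of this section.

*Remark 3.1 (Continuous time):* Give each link an independent Poisson clock of rate $w_e=p_e/\kappa$. The successive links have the law of Section II. If $\kappa m\le2\ell$, the $m$-th exchange occurs at time $\kappa m+o(1)$ in probability, because the variance of that time is $\kappa^2m$.

Every agent now has rate at least $1$, and every cut in Assumption 2.1(2) has rate at least $1+\delta$. The total rate is at most $N/\delta$, and $\sum_ew_eQ_e\succeq\delta(I-J)$.

Let $P(t,s)$ be the ordered product of the exchange matrices in $(s,t]$. Put

$$\Psi(t)=P(t,0)-J,\qquad c_z(t,s)=P(t,s)e_z,\qquad r_z(s)=P(s,0)'e_z .$$

Transposition reverses time, and the reversed clocks have the original law. Hence every estimate for columns has a counterpart for rows.

*Lemma 3.2:* Fix $j\ge0$. If $t\to\infty$ and $Nt^je^{-t}\to\infty$, then whp some agent has exactly $j$ exchanges in $(0,t]$.

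*Proof:* Let $U$ be the set of agents of rate $1$, and let $Y$ count those with exactly $j$ exchanges. With $q=e^{-t}t^j/j!$, we have $EY=|U|q\to\infty$. For distinct $u,v\in U$ and $w=w_{uv}$, the probability that both are counted is

$$e^{-(2-w)t}\sum_{i=0}^j\frac{(wt)^i((1-w)t)^{2(j-i)}}{i!\,((j-i)!)^2}\le(1+O(1/t))\,e^{wt}q^2 .$$

The cut condition for $\{u,v\}$ gives $w\le1/2$, so $e^{wt}\le1+2we^{t/2}$ by convexity. Summing over pairs,

$$EY^2\le EY+(1+o(1))\,q^2\big(|U|^2+2|U|e^{t/2}\big).$$

The hypothesis implies $e^{t/2}\le N^{1/2+o(1)}$. Thus $EY^2\sim(EY)^2$, and Chebyshev's inequality applies. ∎

The next lemma shows that a vector which keeps a large coordinate for a long time has only one such coordinate for most of that time. Given $h\in(0,1)$, call a probability vector *single* if at most one coordinate exceeds $h$, and *multiple* otherwise.

*Lemma 3.3:* Fix $h\in(0,1)$, $\beta>0$ and $j\ge1$. Let $y(t)=P(t,0)y$, where $y$ is a deterministic probability vector. The following hold for large $N$, uniformly in $y$ and $t\ge0$.

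(a) We have

$$\Pr\big(\|y(t)\|>2^{-j}+2\sqrt h\big)\le C(1+t)^{j-1}e^{-t}.$$

(b) Suppose $2^{-j}\le h$. Consider the event that, for some $t'\ge t$, we have $\|y(t')\|_\infty>2h$ and $y(\cdot)$ is multiple for more than $\beta t$ time units in $[0,t']$. Its probability is at most

$$C(1+t)^{j-1}e^{-(1+\beta\delta/4)t}.$$

*Proof:* Suppose that $y$ is multiple. At most $2/h$ coordinates exceed $h/2$. Hence $[h/2,h]$ contains an open interval of length $g=h^2/6$ free of coordinates. The set $S$ of agents above this interval satisfies $2\le|S|\le2/h$. Exchanges across $S$ occur at rate at least $1+\delta$, and each reduces $\|y\|^2$ by at least $g^2/2$.

Choose $b$ such that $(1+\delta)(1-e^{-bg^2/2})\ge1+\delta/2$. No exchange increases $\|y\|$, so

$$\exp\big((1+\delta/2)s+b\|y(s)\|^2\big)$$

is a supermartingale until the first time $\zeta$ at which $y(\cdot)$ is single. Therefore $\Pr(\zeta>s)\le e^{b-(1+\delta/2)s}$, from any initial probability vector.

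Divide time into consecutive phases $M_0,S_1,M_1,S_2,\dots$. A phase $M_i$ lasts until the vector is single, and may have length zero. At the start of $S_i$, select an agent with the largest coordinate $a_i$. This phase lasts until that agent takes part in an exchange.

During $S_i$ all other coordinates stay at most $h$. Since the largest coordinate never increases, $a_{i+1}\le\max\{h,(a_i+h)/2\}$. Induction gives $a_{j+1}\le2^{-j}+h$. From the start of $S_{j+1}$ onward, therefore,

$$\|y\|_\infty\le2^{-j}+h,\qquad \|y\|\le\sqrt{a_{j+1}^2+h}\le2^{-j}+2\sqrt h. \tag{3}$$

Given the past, the length of $S_i$ is stochastically at most an exponential variable of rate $1$. The length of $M_i$ is stochastically at most $b$ plus an exponential variable of rate $1+\delta/2$. We may thus dominate all the lengths by independent variables with these laws.

Let $\Gamma$ be the sum of the dominating variables for $S_1,\dots,S_j$, and let $B$ be the sum for $M_0,\dots,M_j$. Then $Ee^{(1+\delta/4)B}\le C$, and the gamma tail formula gives

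$$\Pr(\Gamma+B>t\mid B)\le(1+t)^{j-1}e^{B-t}.$$

By (3), the event in (a) requires $\Gamma+B>t$. The event in (b) also requires $B>\beta t$. Taking expectations, and using $E[e^B1_{\{B>\beta t\}}]\le Ce^{-\beta\delta t/4}$, proves both bounds. ∎

A matrix with small rows is contracted in all directions at once.

*Lemma 3.4:* Fix $\varepsilon\in(0,1)$ and put $\theta=\delta\varepsilon^2/200$. Let $X$ be a deterministic $N\times N$ matrix with $\|X\|\le1$ and with rows of norm at most $\sqrt\theta$. For large $N$ and all $t\ge\ell/4$,

$$\Pr(\|\Psi(t)X\|>\varepsilon)\le N^{-10}.$$

*Proof:* Put $X(s)=\Psi(s)X$ and $M(s)=X(s)'X(s)$. An exchange on $e$ replaces $M$ by $M-Y_e$, where $Y_e=X(s)'Q_eX(s)$. In particular, $M$ decreases in the semidefinite order.

Differences of rows of $X(s)$ equal differences of rows of $P(s,0)X$. The rows of the latter are convex combinations of the rows of $X$. Hence $0\preceq Y_e\preceq2\theta I$. The columns of $X(s)$ are orthogonal to $\mathbb 1$, so $\sum_ew_eY_e\succeq\delta M$.

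Set $\mu=1/(2\theta)$ and

$$H(s)=\mu M(s)+\frac{\mu\delta}2\int_0^sM(s')\,ds'.$$

We have $e^{-\mu Y_e}\preceq I-\mu Y_e/2$. The Golden–Thompson inequality $\operatorname{tr}e^{H+H'}\le\operatorname{tr}(e^He^{H'})$, valid for symmetric $H$ and $H'$, then bounds the drift of $\operatorname{tr}e^{H}$ by

$$\frac{\mu\delta}2\operatorname{tr}(e^HM)-\frac\mu2\sum_ew_e\operatorname{tr}(e^HY_e)\le0 .$$

Thus $E\operatorname{tr}e^{H(t)}\le Ne^\mu$. Since $M$ decreases, $H(t)\succeq(\mu\delta t/2)M(t)$. By Markov's inequality,

$$\Pr(\|M(t)\|>\varepsilon^2)\le Ne^{\mu-\mu\delta\varepsilon^2t/2}=Ne^{\mu-50t}\le N^{-10}$$

for large $N$. ∎

We now combine the last two lemmas. Put $t_0=\ell-\sqrt\ell$.

*Proposition 3.1 (Reduction to one agent):* Fix $\varepsilon\in(0,1/2)$. Whp, for every $t\in[t_0,2\ell]$, the inequality

$$\|\Psi(t)\|\le5\varepsilon+\max_z\|c_z(t,s)\|\,\|r_z(s)\| \tag{4}$$

holds for a set of $s\in[0,t]$ of measure at least $t/2$.

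*Proof:* Take $\theta$ from Lemma 3.4, and set

$$\sigma=\theta^2,\qquad h=\varepsilon\sigma^{3/2}\le\sigma/2,\qquad\beta=\sigma^2/4 .$$

Let $K(t)$ be obtained from $P(t,0)$ by setting to zero all entries that are at most $\sigma$.

*Step 1: Small entries are negligible.* We show that whp

$$\|\Psi(t)\|\le4\varepsilon+\|K(t)\|\qquad\text{for all }t\in[t_0,2\ell]. \tag{5}$$

By Lemma 3.3(a), with suitable parameters, and Markov's inequality, whp at most $\varepsilon^2N$ columns of $P(\ell/4,0)$ have an entry above $\theta$. The same then holds at all later times, because column maxima do not increase.

Fix $t\in[\ell/2,3\ell]$. Write the independent matrices $P_1=P(t/2,0)$ and $P_2=P(t,t/2)$ as $P_i=K_i+D_i$, where $K_i$ keeps the entries above $\theta$. Then $\|D_i\|\le1$, and every row and column of $D_i$ has norm at most $\sqrt\theta$. Apply Lemma 3.4 given $P_1$, and its time reversal given $P_2$. With probability at least $1-2N^{-10}$,

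$$\|(P_2-J)D_1\|\le\varepsilon,\qquad\|D_2(P_1-J)\|\le\varepsilon .$$

Let $Z$ be the coordinate projection onto the indices of the nonzero columns of $K_1$. Then $0\le K_1\le P_1Z$ and $\|JZ\|\le\varepsilon$. Consequently,

$$\|JK_1\|\le\|JZ\|\le\varepsilon,\qquad\|D_2K_1\|\le\|D_2P_1Z\|\le\|D_2(P_1-J)\|+\|JZ\|\le2\varepsilon .$$

Since

$$\Psi(t)=(P_2-J)D_1-JK_1+D_2K_1+K_2K_1,$$

we obtain $\|\Psi(t)\|\le4\varepsilon+\|K_2K_1\|$. Every nonzero entry of $K_2K_1$ exceeds $\sigma$, and $K_2K_1\le P(t,0)$. Hence $K_2K_1\le K(t)$, which gives the inequality in (5) at this $t$.

Now take a union bound over a grid of mesh $N^{-3}$ in $[\ell/2,3\ell]$. The probability that some cell contains two exchanges is $O(\ell/N)$. If no cell does, every $P(t,0)$ with $t\in[t_0,2\ell]$ equals its value at a grid point. This proves (5).

*Step 2: Surviving rows and columns are usually single.* We claim that whp the following hold for all $t\in[t_0,2\ell]$.

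- If column $v$ of $K(t)$ is nonzero, then $P(s,0)e_v$ is single for all $s\in[0,t]$ outside a set of measure at most $\beta t_0$.
- If row $u$ of $K(t)$ is nonzero, the same is true of $P(t,s)'e_u$.

At $t=t_0$, the bound in Lemma 3.3(b) is $N^{-1-\beta\delta/4+o(1)}$. A union bound over $v$ proves the first claim.

For the second, let $t'$ be the later of $t_0$ and the last exchange of $u$ up to time $t$. The vector $P(t,s)'e_u$ equals $e_u$ for $s\in[t',t]$, and equals $P(t',s)'e_u$ for $s<t'$. It therefore suffices to check the pairs $(u,t_0)$ and the pairs $(u,t')$ in which $u$ has an exchange at time $t'\in(t_0,2\ell]$. The expected number of these pairs is $O(N\ell)$.

Given an exchange on $\{u,u'\}$ at time $t'$, the earlier clocks remain Poisson. The reversed vector starts from $(e_u+e_{u'})/2$, so Lemma 3.3(b) applies to it. The expected number of violating pairs is thus at most $O(N\ell)\,N^{-1-\beta\delta/4+o(1)}=o(1)$.

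*Step 3: Overlapping columns pass through the same agent.* Assume the events of Steps 1 and 2. Fix $t$ and write $K=K(t)$. We may suppose $K\ne0$. Each row and each column of $K$ has at most $1/\sigma$ nonzero entries.

Denote the columns of $K$ by $k_v$. Let $\mathcal N(v)$ index the columns whose support meets that of $k_v$, so that $|\mathcal N(v)|\le\sigma^{-2}$. The spectral radius of a nonnegative matrix $G$ is at most $\max_v(Gx)_v/x_v$ for every positive vector $x$. Apply this to $K'K$, restricted to the nonzero columns, with $x_v=\|k_v\|$. By Cauchy–Schwarz, some $v$ with $k_v\neq0$ satisfies

$$\|K\|^2\le\sum_{v'\in\mathcal N(v)}\|k_{v'}\|^2. \tag{6}$$

Consider the columns in $\mathcal N(v)$ and the rows in the support of $k_v$. There are at most $2\sigma^{-2}$ of these. By Step 2 and the choice of $\beta$, their associated vectors are simultaneously single on a set of times $s$ of measure at least $t/2$. Fix such an $s$.

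For $v'\in\mathcal N(v)$, let $z(v')$ be the position of a largest coordinate of $P(s,0)e_{v'}$. The other coordinates are at most $h$, and the rows of $P(t,s)$ sum to one. Hence, for every $u$,

$$P(t,0)_{uv'}\le P(t,s)_{u\,z(v')}\,P(s,0)_{z(v')\,v'}+h. \tag{7}$$

Choose $u$ in the supports of both $k_v$ and $k_{v'}$. By (7), both $P(t,s)_{u\,z(v)}$ and $P(t,s)_{u\,z(v')}$ exceed $\sigma-h\ge h$. This row is single, so $z(v')=z(v)$. Call the common agent $z$.

Applying (7) to the nonzero entries of $k_{v'}$ gives

$$\|k_{v'}\|\le P(s,0)_{zv'}\,\|c_z(t,s)\|+h\sigma^{-1/2}.$$

By (6) and the triangle inequality,

$$\|K\|\le\|r_z(s)\|\,\|c_z(t,s)\|+h\sigma^{-3/2}.$$

Since $h\sigma^{-3/2}=\varepsilon$, this and (5) prove (4). ∎

## IV. MAIN RESULTS – CONTRACTION ANALYSIS

We first determine the norm at the connection step.

*Theorem 4.1:* Let Assumption 2.1 hold. Whp, $T$ is the first step at which no agent is isolated. Moreover,

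$$\|\Phi_{T-1}\|=1,\qquad\|\Phi_T\|\to\frac1{\sqrt2}\quad\text{in probability.}$$

*Proof:* Let $t^*$ be the first continuous time by which every agent has had an exchange. Lemma 3.2 with $j=0$ gives $t^*\ge t_0$ whp. Also, $\Pr(t^*>2\ell)\le Ne^{-2\ell}\to0$. Thus Proposition 3.1 applies whp at the random time $t^*$.

Take any $s\in[0,t^*]$ and any agent $z$. If $z$ has an exchange in $(s,t^*]$, the first such exchange turns $e_z$ into a vector of norm $1/\sqrt2$. Later exchanges cannot increase the norm, so $\|c_z(t^*,s)\|\le1/\sqrt2$. Otherwise $z$ has an exchange in $(0,s]$, and the reversed argument gives $\|r_z(s)\|\le1/\sqrt2$. Both norms are always at most one.

By (4), for every fixed $\varepsilon\in(0,1/2)$, whp

$$\|\Psi(t^*)\|\le1/\sqrt2+5\varepsilon .$$

For small $\varepsilon$ this is less than one, so the union at time $t^*$ is connected by Lemma 3.1. It cannot be connected earlier. The exchange at $t^*$ is therefore the $T$-th, and Lemma 3.1 supplies the matching lower bound and the value of $\|\Phi_{T-1}\|$. ∎

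The next theorem describes the subsequent decay.

*Theorem 4.2:* Let Assumption 2.1 hold. Fix $j\ge1$ and $\varepsilon>0$, and let $\omega=\omega_N\to\infty$ arbitrarily slowly. Whp,

$$\big|\,\|\Phi_m\|-2^{-j}\big|\le\varepsilon$$

simultaneously for all $m$ such that

$$\log N+(j-1)\log\log N+\omega\;\le\;\kappa m\;\le\;\log N+j\log\log N-\omega. \tag{8}$$

*Proof:* We may assume $\omega\le\log\ell$, since otherwise (8) is empty. By Remark 3.1 and monotonicity, it suffices to prove an upper bound at $t_1$ and a lower bound at $t_2$, where

$$t_1=\ell+(j-1)\log\ell+\omega/2,\qquad t_2=\ell+j\log\ell-\omega/2 .$$

By Lemma 3.2, whp some agent $u$ has only $j$ exchanges by time $t_2$. Each exchange preserves at least half of the diagonal entry of $u$. Hence $\|\Psi(t_2)\|\ge\Psi(t_2)_{uu}\ge2^{-j}-1/N$.

For the upper bound, put $t=t_1$ and fix $\xi\in(0,1)$. Define the *level* of $x\in[0,1]$ as the largest $i\in\{0,\dots,j\}$ with $x\le2^{-i}+\xi$. If two numbers have levels summing to at least $j$, their product is at most $2^{-j}+3\xi$.

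For fixed $z$ and $s$, the vectors $c_z(t,s)$ and $r_z(s)$ are independent. Apply Lemma 3.3(a) with $h=\xi^2/4$. For $i,i'<j$, their norms have levels $i$ and $i'$ with probability at most

$$C(1+t)^ie^{-(t-s)}\cdot C(1+t)^{i'}e^{-s}.$$

Summing over $i+i'\le j-1$ gives

$$\Pr\big(\|c_z(t,s)\|\,\|r_z(s)\|>2^{-j}+3\xi\big)\le C(1+t)^{j-1}e^{-t}. \tag{9}$$

On the event of Proposition 3.1 with parameter $\varepsilon'$, suppose that $\|\Psi(t)\|>2^{-j}+3\xi+5\varepsilon'$. Then the event in (9) occurs, for some $z$, on a set of $s$ of measure at least $t/2$. Summing (9) over $z$, integrating over $s$ and using Markov's inequality, we obtain

$$\Pr\big(\|\Psi(t)\|>2^{-j}+3\xi+5\varepsilon'\big)\le o(1)+CN(1+t)^{j-1}e^{-t}=o(1)+O(e^{-\omega/2}).$$

Choose $3\xi+5\varepsilon'\le\varepsilon$. ∎

These theorems justify the connectivity surrogate of [1] under our assumptions.

*Corollary 4.1:* Under Assumption 2.1, uniformly in $m$,

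$$1-\mathbf p_m\le\eta_m\le\frac{\mathbf p_m}{\sqrt2}+1-\mathbf p_m+o(1),$$

$$1-\mathbf p_m\le\rho_m\le\frac{\mathbf p_m}{2}+1-\mathbf p_m+o(1).$$

For fixed $j$ and $m$ in the range (8), $\eta_m\to2^{-j}$ and $\rho_m\to4^{-j}$.

*Proof:* The norm equals one on $\{T>m\}$ and is at most $\|\Phi_T\|$ on $\{T\le m\}$. Apply Theorems 4.1 and 4.2 and bounded convergence. ∎

They also solve the first two design problems to leading order.

*Corollary 4.2:* Uniformly over all gossip distributions, without Assumption 2.1,

$$\min_m\frac m{1-\eta_m}\;\ge\;\min_m\frac m{1-\rho_m}\;\ge\;(1-o(1))\frac{N\log N}2 .$$

If Assumption 2.1 holds and all agents are equally active, both minima are $(1+o(1))\frac12N\log N$.

*Proof:* We have $1-\eta_m\le1-\rho_m\le\mathbf p_m$, so it is enough to bound $m/\mathbf p_m$ from below. Fix $\varepsilon\in(0,1)$. We may restrict attention to $N-1\le m\le(1-\varepsilon)N\ell/2$, since $\mathbf p_m=0$ for smaller $m$ and $m/\mathbf p_m\ge m$ for larger $m$.

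At least $\varepsilon N/2$ agents have $d(u)\le2(1+\varepsilon)/N$. Each of them has at most $4\ell^3$ links with probability above $1/(N\ell^3)$. A greedy choice gives a set $U$ of at least $cN/\ell^3$ such agents, with $c=c(\varepsilon)>0$, in which every internal link has probability at most $1/(N\ell^3)$.

Let $Y$ count the agents of $U$ that are isolated after $m$ steps. Each is isolated with probability $(1-d(u))^m\ge(1-o(1))N^{-1+\varepsilon^2}$. Hence $EY\ge N^{\varepsilon^2/2}$ for large $N$. For distinct $u,v\in U$,

$$(1-d(u)-d(v)+p_{uv})^m\le(1-d(u))^m(1-d(v))^m(1+2p_{uv})^m,$$

and the last factor is at most $e^{1/\ell^2}$. Chebyshev's inequality gives $\mathbf p_m\le\Pr(Y=0)=O(\ell^{-2})$. Thus $m/\mathbf p_m$ is at least of order $N\ell^2$ in this range, which proves the lower bound.

For equally active agents, $\kappa=2/N$. Take $m=\lceil(1+\varepsilon)N\ell/2\rceil$. Theorem 4.2 and monotonicity give $\limsup\eta_m\le2^{-j}$ for every $j$, so $\eta_m\to0$. Now let $\varepsilon\to0$. ∎

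### A. Discussion of the results

On the complete graph, a sequence of any length $m\ge N-1$ can end with the only link between two connected halves. By (2), $\lambda_m=1-O(1/N)$. The best bound on $m/(1-\eta_m)$ obtainable from (1) is therefore at least of order $N^2\log N$. The true minimum is smaller by a factor of order $N$.

Under Assumption 2.1, the value of the spectral gap has no effect on the leading term in Corollary 4.2. A cubic expander of large girth is asymptotically as good as the complete graph for these two objectives. On a regular graph whose random walk has gap $g$, we have $\gamma=g/N$, and the mean-square estimate requires about $g^{-1}N\log N$ steps. This overstates the contraction time by the factor $2/g$. For cubic graphs the Alon–Boppana bound $g\le1-2\sqrt2/3+o(1)$ makes that factor larger than 34.

Neither the expansion condition nor the cut condition can simply be removed from Theorem 4.1.

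*Example 4.1 (No expansion):* Choose links uniformly on the square torus with $N$ vertices. Conditions 1 and 2 hold, but $\gamma=O(N^{-2})$. For $m=\lceil4N\log N\rceil$, every link has appeared whp, so $T\le m$. On the other hand, $\eta_m\ge\|E\Phi_m\|=(1-\gamma)^m\to1$. Hence $\|\Phi_T\|\to1$ in probability.

*Example 4.2 (Light cuts):* Divide the agents into $N/2$ couples. With probability $2/3$ choose a uniform couple, and otherwise choose a uniform pair of agents. Conditions 1 and 3 hold, but each couple has $d(S)\sim2\kappa/3$. After $0.6N\log N$ steps, whp no agent is isolated. The random graph induced on the couples is still below its connectivity threshold [8]. Both components joined at step $T$ therefore have at least two agents whp, and (2) gives $\|\Phi_T\|\ge\sqrt3/2-o(1)$.

## V. CONCLUSIONS

For pairwise gossip under Assumption 2.1, the link that first connects the network already brings the worst-case contraction factor down to $1/\sqrt2+o(1)$. The factor then passes through plateaus at the powers of $1/2$. Both facts follow from one mechanism: a disagreement that survives until the connectivity threshold must be carried by a single agent for most of that time. With equally active agents, such protocols asymptotically minimize $m/(1-\eta_m)$ and $m/(1-\rho_m)$ among gossip distributions.

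We have not determined the limit law inside the transitions between plateaus. Topologies with several simultaneous links, and the third objective $\eta_m^{1/m}$, are also outside the results proved here.
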